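\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\tn}[1]{|#1|_{\T}}

\title{Reparameterization Policy Gradients Without Exploding Variance: The Optimal Trade-off with Model Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reparameterization (RP) policy gradients are computed by backpropagating through a model of the environment. On chaotic systems their variance grows exponentially with the unroll length $h$, and the usual remedy is to smooth the model and accept the bias. We determine how much model error is really needed, allowing any causal model that does not depend on the policy. Memoryless models can be forced to have either constant error or exponential variance. One scalar of memory removes this dilemma: at total variation error $\varepsilon$, ordinary backpropagation has variance $O(h^4/\varepsilon)$, with no stability or mixing assumption. We prove that this rate is minimax optimal in $h$, in $\varepsilon$, and in the noise level. When the transition density is bounded below by $\alpha$, we construct a model with no error at all, whose state derivatives have second moment $\exp(O(\log^2(1/\alpha)))$ at every time. This quasi-polynomial rate is also optimal, by a reduction to the reversible pebble game. For discounted problems with a smooth transition density and an exploratory initial distribution, it yields an unbiased RP gradient of variance $H^{O(\log H)}$ in the effective horizon $H$.
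\end{abstract}

\section{Introduction}
Policy gradient methods are a standard approach to continuous control in Reinforcement Learning (RL). They improve a policy by following a Monte Carlo estimate of the gradient of its return, so their cost is governed by the bias and the variance of that estimate.

There are two basic estimates. The Likelihood Ratio (LR) gradient differentiates the probability of a sampled trajectory \cite{williams}. The Reparameterization (RP) gradient differentiates the trajectory itself, by backpropagation through a simulator or a learned model \cite{heess}. The RP gradient is often far more accurate over short horizons \cite{mohamed}. Over long horizons it multiplies many Jacobians, and on chaotic systems its variance explodes \cite{pipps,metz,suh}.

Zhang, Liu, Wang and Zhao \cite{zhang} analyzed this failure for model-based methods. Their variance bound grows like $(L_fL_\pi)^{4h}$, where $L_f,L_\pi\ge1$ bound the Lipschitz constants of the model and the policy. They control these constants by spectral normalization. If the true dynamics expands distances, the normalized model is wrong, and they conclude that model error has to be balanced against variance. This leaves the main question open. \emph{How small can the variance of backpropagation be, for a model of a given accuracy?}

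The question has content because a transition law can be simulated in many ways. Two simulators can produce the same distribution of trajectories and have very different derivatives. We optimize over all of them. We require only that the model respond to actions as they arrive, be locally Lipschitz in them, and work for every policy.

We find three regimes. First, for memoryless models, the class used in \cite{zhang}, the explosion is unavoidable unless the error is of constant size. Second, a model with one scalar of memory attains error $\varepsilon$ and variance $O(h^4/\varepsilon)$, and no model does better in the worst case. Third, when the transition density is at least $\alpha$, the error can be removed entirely. The optimal variance is then
\[
(1/\alpha)^{\Theta(\log\min\{h,\,1/\alpha\})},
\]
up to polynomial factors in $h$, the dimension and the smoothness of the density. Both constructions follow one rule: a state may move with the policy parameter only when the next step ignores that state. Backpropagation then never multiplies the Jacobians of consecutive steps. To our knowledge, these are the first bounds on the variance of RP policy gradients that are optimal over the choice of model.

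\section{Background}
\paragraph{Reinforcement Learning.}
The state space $\mathcal S$ is $\R^d$ or the torus $\T^d=(\R/\mathbb Z)^d$. The action space $\mathcal A$ is also a Euclidean space or a torus. The next state has density $p(\cdot\,|\,s,a)$. The initial state $s_0$ does not depend on the parameter $\theta$.

A policy selects $a_t=\pi_t(\theta,s_t,\varsigma_t)$, where the noises $\varsigma_t$ are independent. It is $C^1$ in $(\theta,s)$, $1$-Lipschitz in $\theta$, and $L_\pi$-Lipschitz in $s$. Rewards $r_t(s,a)$ are $C^1$, $1$-Lipschitz, and bounded by $1$ in absolute value. The objective is
\[
J(\theta)=\E\sum_{t=0}^h r_t(s_t,a_t).
\]
The constants equal to $1$ are normalizations. After rescaling, this includes the $h$-step value expansion of \cite{zhang}, where $r_t=\gamma^tr$ for $t<h$ and $r_h$ is a discounted critic.

\paragraph{Notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\tn{x}$ for the distance from $x$ to $\mathbb Z$, and $\clip(u)=\min\{1,\max\{0,u\}\}$. To scale a point of $\T^d$ or take its norm, we use its representative in $[0,1)^d$. A dot denotes the derivative in $\theta$ with all noise held fixed. Statements about derivatives hold for almost every $\theta$. The letters $c,C$ denote positive absolute constants.

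\section{RP Gradient Through a General Model}
We first say what counts as a model, and then introduce the system used in all our lower bounds.

\begin{definition}[Model]
A \emph{model} $\Phi$ consists of a random seed $\omega$, independent of $s_0$ and of the policy noise, and measurable maps
\[
s_t=\Phi_t(s_0,a_0,\dots,a_{t-1};\omega),\qquad 1\le t\le h,
\]
that are locally Lipschitz in the actions. It has \emph{error} $\varepsilon$ if, for every $s_0$ and all continuous feedback laws $a_t=\mu_t(s_t)$, the law of $(s_1,\dots,s_h)$ is within $\varepsilon$ of the true law in total variation. It is \emph{exact} if $\varepsilon=0$. It is \emph{memoryless} if $s_{t+1}=F_t(s_t,a_t,\omega_t)$ with independent seeds $\omega_t$.
\end{definition}

The definition includes recurrent and latent-state models. Accuracy under a stochastic policy follows by conditioning on its noise.

\paragraph{The Estimator.}
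The RP gradient is $\hat g=\nabla_\theta\sum_{t=0}^h r_t(s_t,a_t)$, computed on one rollout of the policy in the model. By the chain rule,
\begin{equation}\label{eq:chain}
\|\hat g\|\le h+1+(1+L_\pi)\sum_{t=1}^h\|\dot s_t\|.
\end{equation}
For \emph{state rewards}, meaning rewards that do not depend on the action, $\|\hat g\|\le\sum_t\|\dot s_t\|$. We write $\Var(\hat g)=\E\|\hat g-\E\hat g\|^2$, taken to be infinite if $\hat g$ is not square integrable. The \emph{worst-case variance} $\mathcal V(\Phi)$ is the supremum of $\operatorname{ess\,sup}_\theta\Var(\hat g)$ over all state rewards and all policies, with no common bound on $L_\pi$.

\paragraph{The Doubling System.}
For $0<\sigma\le1/8$ and $0\le\alpha\le1/2$, let $\mathcal M(\sigma,\alpha)$ have $\mathcal S=\mathcal A=\T$, $s_0=0$, and
\[
s_{t+1}=2a_t+\xi_{t+1}.
\]
The noises are independent. Each is uniform on $\T$ with probability $\alpha$, and otherwise has density proportional to $(1-\xi^2/\sigma^2)_+^5$. The \emph{test policy} is
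\begin{equation}\label{eq:test}
a_t=\kappa_ts_t+\varsigma_t+\theta,\qquad\theta\in\R,
\end{equation}
where the $\kappa_t$ are independent fair signs and the $\varsigma_t$ are independent and uniform on $\T$. Thus $L_f=2$ and $L_\pi=1$. Averaging over $(\kappa,\varsigma)$ tests the model against a family of affine feedback laws that it does not know in advance.

\section{Models with Memory}
Both models are built from a sampler whose output is locally constant in its input.

\subsection{Sampling by a Race}
Let $q(y\,|\,z)$ be densities on $\mathcal S$. Draw a Poisson process $\{(Y_i,E_i)\}$ on $\mathcal S\times(0,\infty)$ with Lebesgue intensity, and set $V_i(z)=q(Y_i\,|\,z)/E_i$. Let $V_{(1)}\ge V_{(2)}$ be the two largest values. The \emph{race} returns the corresponding points $W(z)$ and $W'(z)$, and the \emph{gap}
\[
\Delta(z)=1-V_{(2)}(z)/V_{(1)}(z).
\]
This is the continuous Gumbel-max sampler \cite{astar,li}.

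\begin{lemma}[Race]\label{lem:race}
Suppose $q$ is jointly continuous, locally Lipschitz in $z$, and $\int\sup_{z\in Z}q(y\,|\,z)\,dy<\infty$ for compact $Z$.
\begin{enumerate}
\item[(i)] For each $z$, the variables $W,W',\Delta$ are independent. The first two have density $q(\cdot\,|\,z)$, and $\Delta$ is uniform on $[0,1]$.
\item[(ii)] Almost surely, $\Delta$ is locally Lipschitz, $W$ is locally bounded, and $W$ is locally constant on $\{\Delta>0\}$.
\item[(iii)] If every $\log q(y\,|\,\cdot)$ is $L$-Lipschitz, then $\Delta$ is $2L$-Lipschitz.
\end{enumerate}
\end{lemma}

The winner $W$ jumps where the gap closes, so the race alone is not a model. Smoothing each jump separately would give a memoryless model. We use the gap instead to warn later steps that a jump is near.

\subsection{An Approximate Model}
Let $\eta=\varepsilon/h^2$ and $z_0=1$. At step $t=1,\dots,h$, run an independent race for $p(\cdot\,|\,s_{t-1},a_{t-1})$, with winner $W_t$ and gap $\Delta_t$. Set
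\begin{equation}\label{eq:approx}
z_t=\min\{z_{t-1},\Delta_t\},\qquad
\lambda_t=\clip(z_t/\eta-t+1),\qquad
s_t=\lambda_tW_t.
\end{equation}
The only memory is the scalar $z_t$. As a gap closes, the model shrinks the states to zero one at a time, starting from the end of the trajectory. When $s_t$ moves, all later states are already zero.

\subsection{An Exact Model}\label{sec:exact}
An exact model cannot send states to zero. It must use forgetting that is present in the true dynamics.

\begin{assumption}[Positive Lipschitz Density]\label{ass:pos}
The state space is $\T^d$. The density $p(y\,|\,s,a)$ is $\Lambda$-Lipschitz in $(y,s,a)$ and is at least $\alpha$, where $\Lambda\ge1$ and $0<\alpha\le1/2$.
\end{assumption}

A step may now ignore its input with probability of order $\alpha$. We let a hidden number $U\in[0,1]$, the \emph{request}, decide when this happens. Each step passes a new request to the next.

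\begin{lemma}[One Step]\label{lem:cell}
Under Assumption \ref{ass:pos}, for every $\delta\in(0,1)$ there is a random map $(s,a,U)\mapsto(Y,U')\in\T^d\times[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] If $U$ is uniform and independent of the map, then $Y\sim p(\cdot\,|\,s,a)$, and $U'$ is uniform and independent of $Y$.
\item[(ii)] The map is constant on $\{U\le\alpha/8\}$.
\item[(iii)] $Y$ is locally constant on $\{U'>\delta\}$.
\item[(iv)] The map is $\Gamma$-Lipschitz, where $\Gamma=(d\Lambda/(\alpha\delta))^C$.
\end{enumerate}
\end{lemma}

Chaining these maps stops derivatives from passing through consecutive states. They still pass through the requests, and grow by up to $\Gamma$ at each step. We cut this second chain recursively.

Let $\ell=\lceil\log_2h\rceil$, $\delta=24^{-\ell}\alpha/8$, and $w_k=6^k\delta$. Let $\saw:\T\to[0,1]$ rise linearly from $0$ to $1-\delta$ on $[0,\delta]$ and fall with slope $-1$ on $[\delta,1]$. A \emph{block of level $k$} receives a state and a request $U$, simulates $2^k$ steps, and returns a request $U'$. A block of level $0$ is the map of Lemma \ref{lem:cell}. A block of level $k+1$ draws independent uniform seeds $\omega_1\in\T$ and $\omega_2\in[0,1]$, and proceeds as follows.
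\begin{enumerate}
\item Set $\varphi=\omega_1+U/\delta\in\T$ and $U_0=2\,\tn{U+\delta\saw(\varphi)}$.
\item Run two blocks of level $k$ in succession, with independent seeds. The first receives $U_0$ and returns $U_1$. The second receives $U_1$ and returns $U_2$.
\item Return
\begin{equation}\label{eq:merge}
U'=\Psi_k\bigl(\omega_2+\clip(\tn{\varphi}/w_k-1)\,\clip(U_2/w_k-1)\bigr),
\end{equation}
where $\Psi_k$ is the distribution function of its argument when $\omega_2,\varphi,U_2$ are independent and uniform.
\end{enumerate}
The point is that $U_0$ moves only when $\tn{\varphi}\le\delta$, and in that case $U'$ ignores $U_2$. Hence the derivative of $U'$ in $U$ does not grow with the level.

The \emph{block model} runs the first $h$ steps of one block of level $\ell$, with a uniform initial request. It passes $O(\log h)$ hidden scalars from step to step.

\section{Main Results}
We treat memoryless, approximate and exact models in turn. All proofs are in Appendix \ref{app}.

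\begin{proposition}[Memoryless Models]\label{prop:markov}
Let $\sigma,\alpha\le1/200$. Consider a memoryless model of $\mathcal M(\sigma,\alpha)$ whose one-step laws are within $1/100$ of the true laws in Wasserstein-$1$ distance, at every $(s,a)$. Under the test policy, some state rewards give $\Var(\hat g)\ge3^h/2$.
\end{proposition}

No choice of noise, architecture or regularizer avoids this bound within the memoryless class. Memory avoids it under the following condition, which involves neither stability nor mixing.

\begin{assumption}[Moments]\label{ass:mom}
The density $p$ is jointly continuous and $C^1$ in $(s,a)$. Its supremum over any compact set of pairs $(s,a)$ is integrable in $y$. For all $(s,a)$ and $Y\sim p(\cdot\,|\,s,a)$,
\[
\E\|Y\|^4\le R^4,\qquad \E\|\nabla_a\log p(Y\,|\,s,a)\|^4\le I^2.
\]
\end{assumption}

For example, let $s'=f(s,a)+\sigma\xi$ with standard Gaussian noise, where $f$ is bounded, $C^1$ and $L_f$-Lipschitz. We may take $R=\sup\|f\|+\sigma\sqrt{d+1}$ and $I=(d_a+1)L_f^2/\sigma^2$, where $d_a$ is the action dimension.

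\begin{theorem}[Polynomial Variance]\label{thm:approx}
Under Assumption \ref{ass:mom}, for every $\varepsilon\in(0,1)$, the recursion \eqref{eq:approx} defines a model $\Phi$ with error $\varepsilon$ and
\[
\mathcal V(\Phi)\le\frac{4R^2Ih^4}{\varepsilon}.
\]
For every policy and all rewards,
\[
\|\E\hat g-\nabla J\|\le2\varepsilon h\bigl(1+h\sqrt I\bigr),\qquad
\Var(\hat g)\le8h^2+\frac{8(1+L_\pi)^2R^2Ih^4}{\varepsilon}.
\]
\end{theorem}

For Gaussian dynamics, the factor $(L_fL_\pi)^{4h}$ of \cite{zhang} is thus replaced by one of order $(L_fL_\pi)^2$, and the bias can be made arbitrarily small at polynomial cost. The next result shows that this cost cannot be reduced.

\begin{theorem}[Optimality of the Trade-off]\label{thm:approxlb}
Let $h\ge4$ and $0\le\varepsilon\le1/64$. Let $\Phi$ be any model of $\mathcal M(\sigma,0)$ with error $\varepsilon$.
\begin{enumerate}
\item[(i)] $\mathcal V(\Phi)\ge c\,h^4/(\sigma^2\varepsilon)$.
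\item[(ii)] Under the test policy, some state rewards give $\Var(\hat g)\ge c\min\{4^h,1/\varepsilon\}$.
\end{enumerate}
\end{theorem}

The system $\mathcal M(\sigma,0)$ satisfies Assumption \ref{ass:mom} with $R=1$ and $I=C/\sigma^2$. Its optimal worst-case variance is therefore $\Theta(h^4/(\sigma^2\varepsilon))$. Part (i) uses policies with large $L_\pi$. Part (ii) shows that the factor $1/\varepsilon$ persists at $L_\pi=1$.

At $\varepsilon=0$, part (ii) shows that exact models can be forced to explode unless something more is assumed. Positivity of the density is enough. Write $\tau=\min\{h,1/\alpha\}$.

\begin{theorem}[Exact Models]\label{thm:exact}
Under Assumption \ref{ass:pos}, there are an exact model and variables $B_t\ge1$, depending only on its seed, such that
\[
\E B_t^2\le(d\Lambda)^C\alpha^{-C\log(2\tau)},\qquad 1\le t\le h,
\]
and such that $\theta\mapsto s_t$ is globally $B_t$-Lipschitz for every policy and every realization of its noise. Consequently, for all rewards,
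\[
\E\hat g=\nabla J,\qquad
\Var(\hat g)\le(2+L_\pi)^2(h+1)^2(d\Lambda)^C\alpha^{-C\log(2\tau)}.
\]
\end{theorem}

The bound on $B_t$ does not involve $L_\pi$, and it stops growing once $h\ge1/\alpha$. It controls the whole sampled loss landscape. Its quasi-polynomial form is necessary, already for $L_f=2$ and $L_\pi=1$.

\begin{theorem}[Optimality for Exact Models]\label{thm:exactlb}
Let $\alpha>0$ be sufficiently small and $h\ge\log^2(1/\alpha)$. For every exact model of $\mathcal M(\alpha^2/16,\alpha)$, some state rewards give
\[
\Var(\hat g)\ge\alpha^{-c\log\tau}
\]
under the test policy.
\end{theorem}

This system satisfies Assumption \ref{ass:pos} with $d=1$ and $\Lambda=O(\alpha^{-4})$. The two theorems therefore match, up to the factor $h^2$ and the constant in the exponent.

Discounting supplies positivity when the dynamics does not, because it is equivalent to restarting from the initial distribution.

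\begin{corollary}[Discounted Problems]\label{cor}
Let $\mathcal S=\T^d$. Suppose $p$ and the initial density $\zeta$ are $\Lambda$-Lipschitz, where $\Lambda\ge1$, and $\zeta\ge\zeta_0>0$. Let $H=1/(1-\gamma)$. For a stationary policy, put $J_\gamma=(1-\gamma)\E\sum_{t\ge0}\gamma^tr(s_t,a_t)$.

There is a policy-independent model of random length $T$, with $\E T\le2H$, such that $\nabla_\theta r(s_T,a_T)$ is unbiased for $\nabla J_\gamma$. Its variance is at most
\[
(2+L_\pi)^2(d\Lambda)^C\exp\bigl(C\log^2(2H/\zeta_0)\bigr).
\]
\end{corollary}

\begin{remark}
These results describe the limits of RP gradients, and do not show that RP beats LR. Under Assumption \ref{ass:mom}, the LR gradient based on the transition scores has variance $O(h^2+h^3I)$. Theorem \ref{thm:exactlb} therefore separates LR superpolynomially from backpropagation through every exact model. Our models also use the density, and they carry the state derivatives on rare events. The constant $\Lambda$ can be exponential in $d$ when the noise is concentrated, whereas $R$ and $I$ are polynomial in the Gaussian example.
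\end{remark}

\section{Related Work}
\paragraph{Exploding RP Gradients.}
The explosion was documented in \cite{pipps,metz,suh} and bounded for model-based methods in \cite{zhang}. One line of work changes the estimator by mixing RP and LR terms. It includes total propagation \cite{pipps}, interpolated gradients \cite{suh,onoda}, and Ni's path-kernel method \cite{ni}. We keep ordinary backpropagation and change the model. Spectrally normalized networks are now known to approximate all $1$-Lipschitz maps \cite{goujon,murari}. Proposition \ref{prop:markov} gives an obstacle that remains however expressive the network is.

\paragraph{The Choice of Reparameterization.}
Jankowiak and Obermeyer \cite{jankowiak} and Parmas and Sugiyama \cite{unified} observed that the RP gradient of a distribution is not unique, and studied choices with low variance. This is the closest work to ours. Our models must in addition be causal and must interact with an unknown policy. The gap between memoryless and general models parallels the known inefficiency of Markovian couplings \cite{burdzy}.

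\paragraph{Techniques.}
The race is from \cite{astar,li}, and continuous relaxations of Gumbel-max sampling were introduced in \cite{concrete,jang}. Our use of a lower bound on the density follows Nummelin's splitting \cite{nummelin}. The first step of a block is a continuous form of subtractive dithering \cite{roberts}. The recursion on blocks follows Bennett's scheme for reversible computation \cite{bennett}. The pebbling bound that we use is from \cite{ltv,cdg}. The same barrier gives the East model of statistical physics its relaxation time $\exp(\Theta(\log^2(1/\alpha)))$ \cite{sollich,aldous}, and our test function is modeled on the bottleneck argument for that process.

\section{Conclusion \& Future Work}
We have determined the worst-case variance of RP policy gradients as a function of model error. It is exponential for accurate memoryless models, of order $h^4/\varepsilon$ for general models with error $\varepsilon$, and quasi-polynomial for exact models of positive densities.

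Three questions remain. The optimal power of $h$ is open when $L_\pi$ is bounded, as is the constant in the exponent for exact models. Our constructions are also designed for the worst case and have not been tested experimentally. It would be useful to know whether a recurrent model can learn a parameterization that avoids explosion and keeps the low variance of the usual RP gradient on stable systems.

\appendix
\section{Proofs}\label{app}
We use two standard facts throughout. The derivative of a locally Lipschitz function vanishes almost everywhere on each level set. Also, if a random function of $\theta$ is locally Lipschitz and the expected norm of its gradient is essentially bounded, then gradient and expectation commute almost everywhere, by Fubini's theorem.

\subsection{Proof of Lemma \ref{lem:race}}
By the mapping theorem, the points $(Y_i,1/V_i(z))$ with $V_i(z)>0$ form a Poisson process with intensity $q(y\,|\,z)\,dy\,dt$. This is a process of unit rate in $t$ with independent marks. The ratio of its first two arrival times is uniform, which proves (i).

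Almost surely the $Y_i$ are dense. Near any $z$, two of the continuous functions $V_i$ are therefore bounded below by some $u>0$. By the integrability assumption, almost surely only finitely many $V_i$ reach any given positive level on any given compact set. So locally only finitely many points can be first or second, which proves (ii).

Under the hypothesis of (iii), both $\log V_{(1)}$ and $\log V_{(2)}$ are $L$-Lipschitz. The function $1-e^{-u}$ is $1$-Lipschitz for $u\ge0$, and (iii) follows. \qed

\medskip
We record a consequence, the \emph{gluing rule}. Let $Z$ be a vector determined by the winner, and let $\lambda$ be Lipschitz and vanish on $\{\Delta=0\}$. Then $\lambda Z$ is Lipschitz with constant $\operatorname{Lip}(\lambda)\sup\|Z\|$, and the same holds locally. Indeed, along a segment either $\Delta>0$ throughout and $Z$ is constant, or $\lambda$ vanishes at some point of the segment. In the second case, compare both endpoints with that point.

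\subsection{Proof of Theorem \ref{thm:approx}}
Since $\lambda_t=0$ when $\Delta_t=0$, the gluing rule and induction show that \eqref{eq:approx} is locally Lipschitz in the actions.

\paragraph{Step 1: Compare with the true chain.}
Run a reference chain $s_t^*=W_t^*$ with the same seeds and policy noise, but without shrinking. By Lemma \ref{lem:race}(i), it has the true law. Its gaps $\Delta_t^*$ are independent uniforms, jointly independent of its states, runners-up and policy noise.

Let $T$ be the first time with $\lambda_T<1$. The two chains run identical races up to and including time $T$. Since $z_T<T\eta$, all later $\lambda_t$ vanish. Hence
\begin{equation}\label{eq:couple}
s_t=\lambda_t^*s_t^*\qquad(1\le t\le h),
\end{equation}
where $\lambda_t^*$ is computed from the reference gaps. The chains differ only if some gap is below $h\eta$. This has probability at most $h^2\eta=\varepsilon$.

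\paragraph{Step 2: Bound the variance.}
Fix $\theta$. Almost surely, the reference races have no ties among their first three places, and their gaps are distinct and are not multiples of $\eta$. Then $s_t$ is locally constant in $\theta$ for every $t\ne T$.

If $\dot s_t\ne0$, then $z_t=\Delta_u^*\in((t-1)\eta,t\eta)$ for some $u\le t$. Let $S_u$ and $S_u'$ be the values of $\nabla_a\log p$ at the winner and the runner-up of that race. Its input state is locally constant, so its input action has derivative of norm at most $1$. The definition of the gap gives $\|\dot\Delta_u^*\|\le\|S_u-S_u'\|$. By independence and Cauchy--Schwarz,
\[
\E\|\dot s_t\|^2\le\sum_{u\le t}\eta\cdot\eta^{-2}\,
\E\bigl[\|s_t^*\|^2\|S_u-S_u'\|^2\bigr]\le\frac{4tR^2I}{\eta}.
\]
At most one $\dot s_t$ is nonzero, so $\E(\sum_t\|\dot s_t\|)^2\le4R^2Ih^4/\varepsilon$. With \eqref{eq:chain}, this gives both variance bounds.

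\paragraph{Step 3: Bound the bias.}
For a fixed $\lambda\in[0,1]$, put
\[
j_t(\lambda,\theta)=\E\,r_t\bigl(\lambda s_t^*,\pi_t(\theta,\lambda s_t^*,\varsigma_t)\bigr).
\]
The score bound gives $\int|p(y\,|\,s,a)-p(y\,|\,s,a')|\,dy\le\sqrt I\,\|a-a'\|$. Changing one transition at a time shows that $j_t(\lambda,\cdot)$ is $(1+t\sqrt I)$-Lipschitz.

By \eqref{eq:couple}, the model's expected return minus $J$ is
\[
\sum_{t=1}^h\E\bigl[j_t(\lambda_t^*,\theta)-j_t(1,\theta)\bigr].
\]
The law of $\lambda_t^*$ does not depend on $\theta$, and $\PP(\lambda_t^*\ne1)\le\varepsilon$. This function is therefore $2\varepsilon h(1+h\sqrt I)$-Lipschitz. Its gradient is the bias. \qed

\subsection{Proof of Lemma \ref{lem:cell}}
Put $z=(s,a,U)$ and $M=1+\Lambda\sqrt d$, so that $p\le M$. Define
\[
\bar q_z(y)=1+\frac{\clip(8U/\alpha-1)}{1-3\alpha/16}\,\bigl(p(y\,|\,s,a)-1\bigr).
\]
This is a density with values in $[\alpha/2,2M]$. Its average over $U$ is $p$, and it equals $1$ when $U\le\alpha/8$.

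We will smooth the jumps of a race, and we first correct for the effect of that smoothing. Let $\eta=\alpha\delta/(32M)$ and $\psi(v)=(1-v/\eta)_+$. Let $\nu$ be the law on $\T^d$ of $\psi(\Delta)Z$, for independent uniforms $\Delta\in[0,1]$ and $Z\in[0,1)^d$. If $\delta_0$ is the point mass at zero, the signed measure $\delta_0-\nu$ has total variation norm at most $2\eta$ and total mass zero. Hence
\[
q_z=\sum_{i\ge0}(\delta_0-\nu)^{*i}*\bar q_z
\]
satisfies $\nu*q_z=\bar q_z$, $\int q_z=1$, and $|q_z-\bar q_z|\le8\eta M\le\alpha/4$. Thus $q_z$ is a density with values in $[\alpha/4,3M]$. Its Lipschitz constant in $(y,z)$ is at most twice that of $\bar q$.

Run the race for $q_z$. Draw an independent uniform $Y_0\in\T^d$, and let $Z\in[0,1)^d$ represent $Y_0-W$. Set
\[
Y=W+\psi(\Delta)Z=Y_0-\clip(\Delta/\eta)Z.
\]
For fixed $z$, the variables $W,\Delta,Z$ are independent, so $Y$ has density $\bar q_z$. The conditional density of $\Delta$ given $Y=y$ is
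\[
g(v\,|\,y,z)=\frac{\E_Z\,q_z(y-\psi(v)Z)}{\bar q_z(y)}\le\frac{6M}{\alpha}.
\]
Define $U'=\int_0^\Delta g(v\,|\,Y,z)\,dv$. For every $z$, it is uniform and independent of $Y$. Averaging over $U$ proves (i).

The construction depends on $z$ only through $\bar q_z$, which proves (ii). If $U'>\delta$, then $\Delta>\eta$, so $Y=W$ is locally constant. This proves (iii).

Finally, $\log q$ and $g(v\,|\,\cdot,\cdot)$ have Lipschitz constants polynomial in $d\Lambda/\alpha$. Lemma \ref{lem:race}(iii) gives such a bound for $\Delta$. The gluing rule gives $\operatorname{Lip}(Y)\le\sqrt d\operatorname{Lip}(\Delta)/\eta$. The formula for $U'$ then gives (iv). \qed

\subsection{Proof of Theorem \ref{thm:exact}}
We first analyze the block model, and then remove the dependence on $h$.

\paragraph{Step 1: Blocks are exact.}
Fix an initial state and feedback laws. We claim that a block with an independent uniform request produces the true trajectory law, together with a uniform request that is independent of the trajectory. At level $0$ this is Lemma \ref{lem:cell}(i).

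At level $k+1$, the variable $\varphi$ is uniform and independent of $U$. Given $\varphi$, the point $U+\delta\saw(\varphi)$ is uniform on $\T$. So $U_0$ is uniform and independent of $\varphi$. Condition on $\varphi$ and apply the induction hypothesis to the first half. Then condition also on the states of that half, and apply it to the second. The whole trajectory has the true law, and it is independent of $(\varphi,U_2,\omega_2)$, which are independent uniforms. The claim follows from \eqref{eq:merge}.

\paragraph{Step 2: Blocks have bounded derivatives.}
Fix all noise and restrict $\theta$ to a line, traversed at unit speed. Put $b_k=4^{-k}\alpha/8$. Our choice of $\delta$ gives $\delta\le w_k\le b_k$ for $k\le\ell$.

Call a locally Lipschitz input curve $(s_0(\theta),U(\theta))$ \emph{admissible} at level $k$ if $\dot s_0=0$ almost everywhere on $\{U>b_k\}$. Define
\[
G_0=P_0=\Gamma,\qquad G_{k+1}=\delta^{-2},\qquad P_{k+1}=2G_kP_k/\delta.
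\]
We show that for an admissible input, almost everywhere,
\begin{align}
&\dot s_{2^k}=0\quad\text{on }\{U'>w_k\},\label{eq:inv1}\\
&|\dot U'|\le G_k|\dot U|+P_k,\label{eq:inv2}\\
&\|\dot s_t\|\le P_k|\dot U|+P_k^2\quad(1\le t\le2^k).\label{eq:inv3}
\end{align}

Consider level $0$. On $\{U\le b_0\}$ the output is constant. On $\{U>b_0\}$ we have $\dot s_0=0$, and hence $\|\dot a_0\|\le1$, whatever $L_\pi$ is. The three claims follow from Lemma \ref{lem:cell}(iii) and (iv).

Consider level $k+1$. The definitions of $\varphi$ and $U_0$ give
\[
U_0\le2U+2\delta,\qquad|\dot\varphi|=|\dot U|/\delta,\qquad
|\dot U_0|\le(2/\delta)\,|\dot U|\,\mathbf 1\{\tn{\varphi}\le\delta\}.
\]
In particular, $U\le b_{k+1}$ implies $U_0\le b_k$, so the input of the first half is admissible. The input of the second half is admissible by \eqref{eq:inv1} and $w_k\le b_k$.

The function $\Psi_k$ is $1$-Lipschitz, because its argument contains an independent uniform summand. Also, $\Psi_k(1)$ is at most the probability that the product in \eqref{eq:merge} is below $1$, which is at most $4w_k+2w_k=w_{k+1}$. So $U_2\le w_k$ implies $U'\le w_{k+1}$. This proves \eqref{eq:inv1}.

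On $\{\tn{\varphi}\le w_k\}$, the output $U'$ is constant. Elsewhere $\dot U_0=0$, so $|\dot U_1|\le P_k$ and $|\dot U_2|\le2G_kP_k$. Therefore
\[
|\dot U'|\le\delta^{-2}|\dot U|+2G_kP_k/\delta,
\]
which is \eqref{eq:inv2}. Finally, every state in either half satisfies
\[
\|\dot s_t\|\le P_k\bigl(G_k|\dot U_0|+P_k\bigr)+P_k^2\le P_{k+1}|\dot U|+P_{k+1}^2,
\]
which is \eqref{eq:inv3}.

At the top level, $s_0$ and $U$ are constant in $\theta$. We have $P_\ell\le\Gamma^2(2\delta^{-3})^\ell$ and $\delta^{-1}\le8(2h)^5/\alpha$. Every state of the block model is thus Lipschitz in $\theta$ with the deterministic constant
\begin{equation}\label{eq:finite}
P_\ell^2\le(d\Lambda)^C(h/\alpha)^{C\log(2h)}.
\end{equation}
This gives the required bound when $h\le1/\alpha$.

\paragraph{Step 3: Remove the horizon.}
For $h>1/\alpha$, write $p=\alpha/2+(1-\alpha/2)p'$. The density $p'$ is at least $\alpha/2$ and is $2\Lambda$-Lipschitz.

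As part of the seed, mark each time independently with probability $\alpha/2$. At a marked time, output a fresh uniform state. On each maximal run of unmarked times, use an independent block model for $p'$ of that length. Given the marks, the transition densities are $1$ and $p'$, respectively. Averaging over the marks shows that this model is exact.

Each run starts from a state that does not depend on $\theta$. If $t$ lies in a run of length $N$, let $B_t$ be the bound \eqref{eq:finite} for that run. At marked times let $B_t=1$. With $Z=\max\{1,\alpha N\}$,
\[
B_t^2\le(d\Lambda)^C\exp\bigl(C\log^2(1/\alpha)+C\log^2Z\bigr).
\]
Since $\PP(N\ge n)\le2e^{-\alpha n/4}$, the variable $Z$ has exponential tails, uniformly in $\alpha$ and $t$. This proves the moment bound. The variance bound follows from \eqref{eq:chain}, and unbiasedness follows from exactness. \qed

\subsection{Proof of Corollary \ref{cor}}
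Let $p'=(2\gamma p+(1-\gamma)\zeta)/(1+\gamma)$. It satisfies Assumption \ref{ass:pos} with $\alpha=\zeta_0/(2H)$. Draw $s_0\sim\zeta$ and an independent $T\ge0$ with
\[
\PP(T=t)=\frac{1-\gamma}{2}\Bigl(\frac{1+\gamma}{2}\Bigr)^t.
\]
Run the exact model of $p'$ for $T$ steps. Let $P$ and $P'$ be the closed-loop kernels of $p$ and $p'$. The law $\nu$ of $s_T$ satisfies
\[
\nu=\tfrac{1-\gamma}{2}\zeta+\tfrac{1+\gamma}{2}\nu P'=(1-\gamma)\zeta+\gamma\nu P.
\]
So $\nu$ is the discounted visitation measure, and $\E\,r(s_T,a_T)=J_\gamma$. Apply the bound on $B_T$ from Theorem \ref{thm:exact}, conditionally on $T$. \qed

\subsection{Proof of Proposition \ref{prop:markov}}
The following lemma is shared by all the lower bounds. We write $\partial_u\Phi_t$ for the derivative in $a_u$.

\begin{lemma}\label{lem:dec}
Take any model with $\mathcal S=\mathcal A=\T$ and $s_0=0$. Let $a_t=K_ts_t+\varsigma_t+\theta_t$, where the $\varsigma_t$ are independent uniforms and the integers $K_t$ are independent of $(\omega,\varsigma)$. The $\theta_t$ may be separate coordinates of $\theta$, or may all equal one scalar.
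\begin{enumerate}
\item[(i)] For every $\theta$, the action sequence $a$ is uniform and independent of $(\omega,K)$. Almost surely,
\begin{equation}\label{eq:tangent}
\dot s_0=0,\qquad\dot s_t=\sum_{u<t}\partial_u\Phi_t(a;\omega)\,(K_u\dot s_u+\dot\theta_u).
\end{equation}
In particular, $\dot s_t$ is a function of $(\omega,a_{<t},K_{<t})$.
\item[(ii)] Let $F$ be a smooth function of the states and actions, which may also depend on $K$. If $\dot F$ is integrable, then $\E[\dot F\,|\,K]=0$.
\item[(iii)] Some state rewards give $\Var(\hat g)\ge\frac12\sum_t\E\|\dot s_t\|^2$ for every $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(\omega,K,a_{<t})$, the action $a_t$ is a translate of a uniform variable. This gives the first claim. By Rademacher's theorem, $\Phi$ is almost surely differentiable at $a$, and \eqref{eq:tangent} is the chain rule.

By (i), the law of $\dot F$ given $K$ does not depend on $\theta$. Since $F$ is Lipschitz and periodic in each coordinate of $\theta$, integration over a period proves (ii).

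For (iii), take $r_t(s)=\sin(2\pi s+j_t\pi/2)/(2\pi)$ with $j_t\in\{0,1,2,3\}$. The average of $\|\hat g\|^2$ over these choices is $\frac12\sum_t\|\dot s_t\|^2$. By (ii), each $\hat g$ has mean zero whenever it is integrable.
\end{proof}

We now prove the proposition. Fix $t$ and $s$, and let $g(a)=\exp(2\pi\mathrm iF_t(s,a,\omega_t))$. The hypotheses give $\E\tn{F_t(s,a,\omega_t)-2a}\le1/50$. So the Fourier coefficient $g_2$ of $g$ at frequency $2$ satisfies $\E\operatorname{Re}g_2\ge1-2\pi/50$. By Parseval's identity,
\[
\E\int_\T(\partial_aF_t)^2\,da\ge4\,\E|g_2|^2\ge4(1-2\pi/50)^2>3.
\]
In particular, $\E\dot s_1^2\ge3$.

By \eqref{eq:tangent}, $\dot s_{t+1}$ equals $\kappa_t\dot s_t\,\partial_aF_t$ plus a term that does not involve $\kappa_t$. Average its square first over $\kappa_t$, and then over $(a_t,\omega_t)$, which is independent of $(s_t,\dot s_t)$. This gives $\E\dot s_{t+1}^2\ge3\,\E\dot s_t^2$. Lemma \ref{lem:dec}(iii) finishes the proof. \qed

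\subsection{Proof of Theorem \ref{thm:approxlb}}
For a model trajectory, define $\xi_t=s_t-2a_{t-1}$. Let $\mathcal B$ be the event that $\tn{\xi_t}>\sigma$ for some $t\le h$. It has probability at most $\varepsilon$ for each fixed action sequence.

Fix a smooth $\vartheta:\T\to[0,\pi]$ that vanishes on $\{\tn{x}\le1/8\}$ and satisfies $\int\cos\vartheta=0$. Put $\chi=\cos\vartheta$ and $\phi=1-\chi$. Then
\begin{equation}\label{eq:chi}
\textstyle\int\chi=0,\qquad\int\phi=1,\qquad0\le\phi\le2,\qquad(\chi')^2\le C(1-\chi^2).
\end{equation}

\paragraph{Part (ii).}
Let $V^2=\max_t\E\dot s_t^2$, which we may assume finite. Under the test policy,
\begin{equation}\label{eq:xidot}
\dot\xi_t=\dot s_t-2\kappa_{t-1}\dot s_{t-1}-2.
\end{equation}
With $c_t=2^{-t}\kappa_1\cdots\kappa_{t-1}$, telescoping gives $\E\sum_tc_t\dot\xi_t=\E[c_h\dot s_h]-1$. Since $\chi$ has a periodic antiderivative, Lemma \ref{lem:dec}(ii) gives $\E\sum_tc_t\chi(\xi_t)\dot\xi_t=0$. Subtract the two identities. As $\phi(\xi_t)=0$ outside $\mathcal B$,
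\[
1\le2^{-h}V+2\sqrt\varepsilon\,(3V+2).
\]
Thus $V(2^{-h}+6\sqrt\varepsilon)\ge1/2$, and Lemma \ref{lem:dec}(iii) proves part (ii).

\paragraph{Part (i), Step 1: A moving state must be ignored.}
Assume $\mathcal V(\Phi)<\infty$. Use the policies of Lemma \ref{lem:dec} with separate coordinates $\theta_t$. If the only nonzero gain is $K_t=K$, then for $u>t$,
\[
\dot s_u=\nabla\Phi_u+K\,\partial_t\Phi_u\,\nabla\Phi_t.
\]
Its second moment is at most $2\mathcal V(\Phi)$ for every integer $K$. Hence
\begin{equation}\label{eq:nil}
\partial_t\Phi_u\,\nabla\Phi_t=0\quad\text{almost everywhere, for all }u>t.
\end{equation}

Fix a seed for which \eqref{eq:nil} holds and $\PP(\mathcal B)\le2\varepsilon$. Such seeds have probability at least $1/2$. From now on, probabilities refer to uniform actions. Taking all gains equal to zero in Lemma \ref{lem:dec}(iii), we see that it suffices to prove
\begin{equation}\label{eq:energy}
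\mathcal E:=\sum_t\E\|\nabla\Phi_t\|^2\ge\frac{c\,h^4}{\sigma^2\varepsilon}.
\end{equation}

\paragraph{Step 2: Measure how far the model follows its actions.}
For $0\le i\le h/2-2$, put $N_t=\prod_{u=i+2}^t\chi(\xi_u)$. Let $m_i(a_{\le i})$ be the average of $\E[N_t\,|\,a_{\le i}]$ over the integers $t\in[h/2,h]$. This is a Lipschitz function.

The event $\{\nabla\Phi_u\ne0\}$ depends only on $a_{<u}$. By \eqref{eq:nil}, almost everywhere on this event no state depends on $a_u$. If $i+1\le u<t$, the only dependence of $N_t$ on $a_u$ is then through $\chi(s_{u+1}-2a_u)$, whose integral in $a_u$ is zero.

This has two consequences. Taking $u=i+1$ gives
\begin{equation}\label{eq:mzero}
m_i\,\partial_i\Phi_{i+1}=0\quad\text{almost everywhere}.
\end{equation}
Also, when we differentiate $N_t$ in $a_i$, the term containing $\partial_i\Phi_u$ integrates to zero for each $u<t$. So
\[
\partial_i\E[N_t\,|\,a_{\le i}]=\E\bigl[N_{t-1}\chi'(\xi_t)\,\partial_i\Phi_t\,\big|\,a_{\le i}\bigr].
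\]
By \eqref{eq:chi}, $\sum_tN_{t-1}^2\chi'(\xi_t)^2\le C\sum_t(N_{t-1}^2-N_t^2)\le C$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:mder}
|\partial_im_i|\le\frac{C e_i}{h},\qquad
e_i^2:=\E\Bigl[\sum_t(\partial_i\Phi_t)^2\,\Big|\,a_{\le i}\Bigr].
\end{equation}

\paragraph{Step 3: Count oscillations.}
Let $Q_i=\PP(\mathcal B\,|\,a_{\le i})$ and $Q_{-1}=\PP(\mathcal B)\le1/32$. Let $A_i$ be the event that $Q_j\le1/16$ for all $j<i$. Doob's maximal inequality gives $\PP(A_i)\ge1/2$.

Fix a typical $a_{<i}$ in $A_i$, and let $a_i$ run around the circle. The set $G=\{a_i:Q_i\le1/8\}$ has measure at least $1/2$. On $G$ we have $m_i\ge1-2Q_i\ge3/4$ and $\tn{\xi_{i+1}}\le\sigma$.

By \eqref{eq:mzero}, $s_{i+1}$ is constant on each component of $\{m_i\ne0\}$. Each component therefore meets $G$ in measure at most $2\sigma$. So at least $1/(4\sigma)\ge2$ components meet $G$, and in each of them $m_i$ rises from $0$ to $3/4$. With \eqref{eq:mder}, this yields
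\[
\frac{3}{16\sigma}\le\int_{\T\setminus G}|\partial_im_i|\,da_i
\le\frac Ch\int_\T\mathbf 1\{Q_i>1/8\}\,e_i\,da_i.
\]

The events $A_i\cap\{Q_i>1/8\}$ are disjoint. By Doob's inequality their total probability is at most $16\varepsilon$. Integrate the last display over $A_i$, and sum over the indices $i$, of which there are at least $h/5$. Since $\sum_i\E e_i^2\le\mathcal E$, Cauchy--Schwarz gives
\[
\frac{c\,h}{\sigma}\le\frac Ch\sqrt{\varepsilon\,\mathcal E}.
\]
This is \eqref{eq:energy}. When $\varepsilon=0$ it is a contradiction, so $\mathcal V(\Phi)=\infty$. \qed

\subsection{Proof of Theorem \ref{thm:exactlb}}
With $L_\pi=1$, the constraint \eqref{eq:nil} is no longer forced. We group steps to obtain a large effective gain, and then correct a test function to all orders in its inverse. We use the following known fact \cite{ltv,cdg}, with a proof for completeness.

\begin{lemma}[Pebbling]\label{lem:pebble}
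On sites $1,2,\dots$, a move adds or removes a pebble, either at site $1$ or at a site whose predecessor holds a pebble. Start with no pebbles, and never have more than $k$ at once. Then site $2^k$ is never pebbled.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. For $k\ge1$, call the sites up to $2^{k-1}$ near and the others far. Suppose site $2^k$ is pebbled at time $T$. Let $T_0<T$ be the last earlier time with no far pebble.

At time $T_0+1$, site $2^{k-1}$ is pebbled. From then until $T$ there are at most $k-1$ near pebbles. If the near sites became empty during this period, reversing their moves would contradict the induction hypothesis. So there are also at most $k-1$ far pebbles. But the far sites start empty and reach relative position $2^{k-1}$, which again contradicts the induction hypothesis.
\end{proof}

Assume that all $\dot s_t$ are square integrable, since otherwise Lemma \ref{lem:dec}(iii) applies at once. Put
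\[
m=\lceil2\log_2(1/\alpha)\rceil,\quad K=2^m,\quad
\beta=1-(1-\alpha)^m,\quad k=\lfloor\tfrac15\log_2\tau\rfloor,\quad n=2^k+1.
\]
Then $\alpha^{-2}\le K\le2\alpha^{-2}$ and $\alpha\le\beta\le m\alpha$. For small $\alpha$, we also have
\begin{equation}\label{eq:par}
nm\le h,\qquad n\beta\le1/4,\qquad n\sqrt{2\beta}\le\alpha^{1/4}.
\end{equation}

\paragraph{Step 1: Group the steps.}
Condition throughout on the signs $\kappa_t$ with $t$ not divisible by $m$. For $1\le j\le n$, define
\[
c_{j,i}=\prod_{l=i}^{m-1}2\kappa_{(j-1)m+l},\qquad
X_j=\sum_{i=1}^mc_{j,i}\,\xi_{(j-1)m+i}\in\T,\qquad u_j=\dot s_{jm}.
\]
By exactness and Lemma \ref{lem:dec}(i), the $X_j$ are independent. Each has a mixture law: it is uniform with probability $\beta$, and otherwise satisfies $\tn{X_j}\le K\alpha^2/16\le1/8$. For the function $\phi$ of \eqref{eq:chi}, this gives
\begin{equation}\label{eq:phimom}
\E\phi(X_j)=\beta,\qquad\E\phi(X_j)^2\le2\beta,\qquad\E\phi'(X_j)=0.
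\end{equation}

Telescoping \eqref{eq:xidot} gives
\begin{equation}\label{eq:Xdot}
\dot X_j=u_j-K\rho_{j-1}u_{j-1}-b_j,
\end{equation}
where $u_0=0$, $\rho_{j-1}=c_{j,0}/K$, and $b_j=2\sum_{i=1}^mc_{j,i}$. Each $b_j$ is a constant, equal to twice an odd integer. The $\rho_j$ are independent fair signs. By Lemma \ref{lem:dec}(i), the signs $\rho_{\ge j}$ are independent of $(X,u_j,\rho_{<j})$. This is where we use that the model is causal and does not know the policy.

\paragraph{Step 2: Correct a test function.}
In the rest of the proof, $\partial_j$ is the derivative in $X_j$. Define the following operators on smooth functions on $\T^n$. Let $\mathsf M_j$ be Lebesgue integration in $X_j$, and let $\mathsf P_j=\phi(X_j)\mathsf M_j$. Let $\mathsf I_jF$ be the antiderivative in $X_j$ of $(1-\mathsf P_j)F$ that has zero Lebesgue mean in $X_j$. Thus
\begin{equation}\label{eq:ops}
\partial_j\mathsf I_j=1-\mathsf P_j,\qquad\mathsf I_j\partial_j=1-\mathsf M_j.
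\end{equation}
Set $\mathsf P_{n+1}=1$, and define
\[
\mathsf A_j=\mathsf P_{j+1}\partial_j\quad(j\le n),\qquad
\mathsf D_j=\mathsf I_{j+1}\partial_j\quad(j<n).
\]
Then $\partial_j-\partial_{j+1}\mathsf D_j=\mathsf A_j$ for $j<n$.

Given a smooth $F_1(X)$, put $F_{j+1}=(1+\rho_jK^{-1}\mathsf D_j)F_j$. The average of $F_n$ over $\rho_{\ge j}$ is $F_j$. For $j<n$, the average of $\rho_jF_n$ over $\rho_{\ge j}$ is $K^{-1}\mathsf D_jF_j$. Apply Lemma \ref{lem:dec}(ii) to $F_n$, insert \eqref{eq:Xdot}, and take these averages in the coefficient of each $u_j$. We obtain
\begin{equation}\label{eq:dual}
\sum_{j=1}^nb_j\,\E[\partial_jF_1]=\sum_{j=1}^n\E[u_j\,\mathsf A_jF_j].
\end{equation}

\paragraph{Step 3: Choose the test function.}
Play the pebble game on the sites $n,n-1,\dots,2$, in that order. Site $j$ may change if $j=n$ or if $j+1$ is pebbled. Let $\mathcal R$ be the family of pebble sets reachable from the empty set with at most $k$ pebbles at once. By Lemma \ref{lem:pebble}, no member of $\mathcal R$ contains site $2$. Take
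\[
F_1=\frac{\sin(2\pi X_1)}{2\pi}\sum_{E\in\mathcal R}\ \prod_{j\in E}\phi(X_j)
\prod_{j\in\{2,\dots,n\}\setminus E}\bigl(1-\phi(X_j)\bigr).
\]

By \eqref{eq:phimom}, $\E[\partial_jF_1]=0$ for $j\ge2$. Every set contributes nonnegatively to $\E[\partial_1F_1]$, and the empty set contributes at least $(1-\beta)^n/\sqrt2$. Since $|b_1|\ge2$ and $n\beta\le1/4$, the left side of \eqref{eq:dual} has absolute value at least $1$.

Next, $\mathsf A_1F_1=0$, because every term contains $1-\phi(X_2)$, which has integral zero. For $j\ge2$, the operator $\mathsf P_{j+1}$ keeps exactly the sets $E$ in which a move at $j$ is legal. If that move leads to another member of $\mathcal R$, the two terms cancel under $\partial_j$. A term survives only if $|E|=k$ and $j\notin E$.

Hence $\mathsf A_jF_1$ is a sum of at most $n^k$ products of functions of one variable. Each product has $k$ factors $\phi$ and one factor $-\phi'$, and its other factors are bounded by $1$.

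\paragraph{Step 4: The corrections remain small.}
For $S\subseteq\{1,\dots,j-1\}$, let $\mathsf D_S$ be the product of the $\mathsf D_i$ with $i\in S$, with larger indices on the left. Then
\[
F_j=\sum_SK^{-|S|}\Bigl(\prod_{i\in S}\rho_i\Bigr)\mathsf D_SF_1.
\]
The operator $\mathsf A_j$ commutes with $\mathsf D_i$ for $i\le j-2$, because they act on different variables. From \eqref{eq:ops} and $\mathsf M_j\mathsf P_j=\mathsf M_j$, we also get
\[
\mathsf A_j\mathsf D_{j-1}=\mathsf D_{j-1}\mathsf A_j+\mathsf Q_{j-1}\mathsf A_{j-1},
\qquad\mathsf Q_{j-1}:=\mathsf P_{j+1}(\mathsf M_j-1).
\]
By induction, $\mathsf A_j\mathsf D_SF_1$ is a sum of at most $|S|+1$ terms. Each is obtained from some $\mathsf A_lF_1$ by applying either $\mathsf D_i$ or $\mathsf Q_i$ for each $i\in S$.

These operators send products of functions of one variable to such products. Together they alter at most $2|S|$ factors, each at most three times. The altered factors and $\phi'$ thus belong to a fixed finite set of smooth functions, all bounded by an absolute constant $C_1\ge1$. At least $k-2|S|$ factors $\phi$ are unaltered. By independence and \eqref{eq:phimom},
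\[
\|\mathsf A_j\mathsf D_SF_1\|_{L^2}\le(|S|+1)\,n^k\,C_1^{2|S|+1}(2\beta)^{k/2-|S|}.
\]
Sum over $S$, using $|S|+1\le2^{|S|}$, $\beta K\ge1/\alpha$ and \eqref{eq:par}. For small $\alpha$,
\[
\|\mathsf A_jF_j\|_{L^2}\le C_1\bigl(n\sqrt{2\beta}\bigr)^k\bigl(1+C_1^2\alpha\bigr)^n\le2C_1\alpha^{k/4}.
\]

Cauchy--Schwarz in \eqref{eq:dual} now gives
\[
\sum_{j=1}^n\E u_j^2\ge\frac{\alpha^{-k/2}}{4C_1^2n}.
\]
This holds for every value of the conditioned signs, and so holds unconditionally. We have $n\le2\alpha^{-1/5}$, and $k\to\infty$ as $\alpha\to0$ because $h\ge\log^2(1/\alpha)$. The right side is therefore at least $2\alpha^{-c\log\tau}$ for small $\alpha$. Lemma \ref{lem:dec}(iii) completes the proof. \qed

\end{document}
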